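# THE UNIQUENESS OF THE DEPENDENT FUNCTIONS IN PROBLEMS OF MAYER

Claude

*Autonomous unpublished manuscript*

In the problem of Mayer as treated by Graves,¹ a curve

$$C:\quad y_i=y_i(x)\qquad(a\le x\le b;\ i=1,\dots,k)$$

and initial values $\zeta$ give rise to dependent functions through the equations

$$z_\sigma'=h_\sigma(x,y,y',z),\qquad z_\sigma(a)=\zeta_\sigma\qquad(\sigma=1,\dots,s),\tag{1}$$

and a function of the end values is to be minimized. Following a suggestion of McShane, Graves asks of the $h_\sigma$, as functions of $z$, only continuity and monotonicity. The equations may then have several solutions, and his functional $z[x;C,\zeta]$ is defined by the least of them. He also remarks that his uniqueness theorem for a single decreasing equation does not seem to extend to systems. We ask when the equations have only one solution.

We keep Graves's monotonicity hypotheses, and admit decreasing systems as well. We suppose in addition that the $h_\sigma$ are strictly positive and satisfy a Lipschitz condition in $(x,y)$; simple examples show that neither assumption can be omitted. No further regularity in $z$ is required. Uniqueness is then governed by the smoothness of $h$ in the variables $y'$, and the amount needed can be found exactly.

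Part I treats the non-parametric problem. If $h$ has smoothness of order $r$ in $y'$, the solution is unique along every curve whose derivative has finite $p$-variation for some $p<r$. For every $p>1$ this fails when $r=p$, even for one equation with $h$ convex in $y'$.

Part II treats the parametric problem, with no restriction on the rectifiable curve. Let $h$, as a function of the direction, belong to the Denjoy–Carleman class of a logarithmically convex sequence $M_n$. Uniqueness holds for all such systems and all rectifiable curves in $k$-space if and only if

$$\sum_n\,(M_{n-1}/M_n)^{k-1}=\infty .$$

In the plane this is precisely the condition that the class be quasi-analytic. In three or more dimensions even analyticity is insufficient.

The closest earlier result is Bressan's uniqueness theorem for fields of bounded variation in a cone of directions.² Applied to (1), it covers curves whose derivative has bounded variation. Its underlying idea, that a difference in $z$ may be exchanged for a displacement along the solution, is used in Lemma 1. Related criteria require a Lipschitz condition in directions transversal to the field.³ In the cases treated here the right members of (1) may have unbounded variation both along the solution and across it. Lemma 4 is related to the integral of Young and its nonlinear form,⁴ but the bounds on increments which that theory assumes are not given to us, and the necessary estimate is drawn from positivity. The inequality $r>p$ also occurs in the theory of rough paths,⁵ where, however, the smoothness is required in the unknown itself.

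> ¹ L. M. Graves, *The existence of an extremum in problems of Mayer*, Transactions of the American Mathematical Society, vol. 39 (1936). See Theorems 1 and 2, the footnote to the proof of Theorem 2, and hypothesis (IV).
>
> ² A. Bressan, *Unique solutions for a class of discontinuous differential equations*, Proceedings of the American Mathematical Society, vol. 104 (1988), pp. 772–778.
>
> ³ H. Stettner and C. Nowak, Mathematische Nachrichten, vol. 141 (1989), pp. 33–35; J. Á. Cid and R. López Pouso, American Mathematical Monthly, vol. 116 (2009), pp. 61–66; Cid and F. A. F. Tojo, arXiv:1801.01724. See also Cid, López Pouso and J. Rodríguez-López, Electronic Journal of Qualitative Theory of Differential Equations, 2022, No. 6.
>
> ⁴ L. C. Young, Acta Mathematica, vol. 67 (1936), pp. 251–282. For the nonlinear integral of Catellier and Gubinelli see L. Galeati, *Nonlinear Young differential equations: a review*, arXiv:2009.12884.
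>
> ⁵ T. Lyons, Revista Matemática Iberoamericana, vol. 14 (1998), pp. 215–310; A. M. Davie, *Differential equations driven by rough paths: an approach via discrete approximation*, Applied Mathematics Research eXpress, 2008. The use of resonant oscillations in §3 is in the spirit of examples of Young and Davie.

## PART I. PROBLEMS IN NON-PARAMETRIC FORM

**1. Hypotheses and two reductions.** The words increasing and decreasing are used in the wide sense. The letter $K$ denotes constants which may change from line to line. Curves lie in a bounded closed set $A$ of $xy$-space, and solutions of (1) are absolutely continuous. We make the following hypotheses.

(I) The $h_\sigma$ are continuous and positive for $(x,y)$ in $A$ and all $y'$, $z$.

(II) On each bounded set they satisfy a Lipschitz condition in $(x,y)$.

(III) The indices $\sigma$ are divided into consecutive groups, and no $h_\sigma$ depends on the $z_\rho$ of a later group. For each $\sigma$, either (a) $h_\sigma$ is increasing in every $z_\rho$; or (b) $\sigma$ is alone in its group and $h_\sigma$ is decreasing in $z_\sigma$; or (c) $h_\sigma$ is decreasing in every $z_\rho$.

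The alternatives (a) and (b) include those allowed by Graves, and (c) is the case mentioned in his footnote. Each hypothesis is needed. For $0<\alpha<1$, the three systems

$$z'=(z^+)^\alpha;\qquad z'=1+((z-x)^+)^\alpha;\qquad z_1'=1,\quad z_2'=1+((z_2-z_1)^+)^\alpha$$

violate (I), (II), (III) respectively, and each has several solutions issuing from the origin.

For a function $H(v,t)$ and an interval $J=[t_1,t_2]$ we write

$$\Delta_J(v)=H(v,t_2)-H(v,t_1).$$

**LEMMA 1.** *Suppose that* (I)–(III) *hold, that $u=y'$ takes its values in a compact set $U$, and that* (1) *has two distinct solutions $z$, $\bar z$. After a translation of the independent variable, there are a continuous function $H(v,t)$ on $U\times\mathbb R$, increasing in $t$, and an increasing absolutely continuous function $D$ on an interval $[0,T]$, such that*

$$D'(t)\le H(u(t),t+D(t))-H(u(t),t-D(t))\quad\text{almost everywhere}.\tag{2}$$

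*Here $D(0)=0$, $D(t)>0$ for $t>0$, and the essential supremum of $D'$ on $[0,t]$ tends to zero with $t$. For $0\le t\le b$, $H$ is a linear combination, with constant coefficients, of $t$ and the functions $h_\sigma(t,y(t),v,z(t))$. It is independent of $t$ for $t\le0$ and for $t\ge b$.*

Consider the first group in which the solutions differ, and discard the later groups. This group is not of type (b), for then $(z_\sigma-\bar z_\sigma)^2$ would be decreasing. Hence for each of its indices there is a sign $\epsilon_\sigma$ which makes $\epsilon_\sigma h_\sigma$ increasing in every $z_\rho$.

Place the origin at the last point up to which $z$ and $\bar z$ coincide. By (I) all the $z_\rho'$ have a lower bound $c>0$. With sums extended over the group, put

$$D(t)=\frac1c\int_0^t\sum|z_\sigma'-\bar z_\sigma'|\,d\tau,\qquad H(v,t)=\frac1c\sum\big[\epsilon_\sigma h_\sigma(t,y(t),v,z(t))+Lt\big].$$

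Here $L$ is a Lipschitz constant of the functions $t\mapsto h_\sigma(t,y(t),v,w)$, for $v$ in $U$ and $w$ in the range of $z$. Since $z$ is increasing, so is $H$.

The assertion about $D'$ follows from the uniform continuity of $h$. In particular $t\pm D(t)$ lie in $[0,b]$ for small $t$. As $|z_\rho-\bar z_\rho|\le cD$, both $z(t)$ and $\bar z(t)$ lie, component by component, between $z(t-D)$ and $z(t+D)$. Thus

$$|z_\sigma'-\bar z_\sigma'|\le\epsilon_\sigma\big[h_\sigma(t,y(t),u(t),z(t+D))-h_\sigma(t,y(t),u(t),z(t-D))\big].$$

Replacing $(t,y(t))$ by $(t\pm D,y(t\pm D))$ changes the right member by at most $2LD$. This gives (2).

The next lemma goes in the opposite direction, and will furnish all our examples.

**LEMMA 2.** *Let $u(t)$ and $F(v,t)$ be continuous for all real $t$, let $F$ be monotone in $t$, and suppose $0<c\le F(u(t),t')\le Q$ for all $t,t'$. Put*

$$Z(t)=\int_0^tF(u(\tau),\tau)\,d\tau,\qquad h(v,z)=F(v,Z^{-1}(z)).$$

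*Suppose that a bounded measurable function $D>0$ on $(0,T]$ satisfies, for both signs,*

$$QD(t)\le\int_0^t\big|F(u(\tau),\tau\pm D(\tau))-F(u(\tau),\tau)\big|\,d\tau .\tag{3}$$

*If $F$ is increasing, the equation*

$$z'=h(u,z)\tag{4}$$

*has two solutions on $[0,T]$ which vanish at $t=0$. If $F$ is decreasing, the same is true of the system*

$$z_1'=h(u,z_2),\qquad z_2'=h(u,z_1).\tag{5}$$

One solution is $Z$, or $(Z,Z)$. Since $Z'\le Q$, we have $Z^{-1}(Z+QD)\ge t+D$ and $Z^{-1}(Z-QD)\le t-D$.

In the increasing case, (3) shows that $z^0=Z+QD$ satisfies $z^0(t)\le\int_0^th(u,z^0)\,d\tau$. The successive approximations starting from $z^0$ therefore increase. They are bounded, and their limit is a solution not less than $z^0$. This is the argument of Graves's Theorem 1 with the inequalities reversed.

In the decreasing case write $z_1=Z+X$, $z_2=Z-Y$. Then (5) becomes

$$X=\int_0^t[h(u,Z-Y)-h(u,Z)]\,d\tau,\qquad Y=\int_0^t[h(u,Z)-h(u,Z+X)]\,d\tau .$$

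The right members increase with $X$ and $Y$, and the same argument applies, starting from $X=Y=QD$.

**2. A uniqueness theorem.** Let $r>1$, and write $r=m+\alpha$, where $m$ is an integer and $0<\alpha\le1$. A function is *of class $\Lambda^r$ in $y'$* if, on each bounded set of its arguments, its derivatives with respect to $y'$ up to order $m$ exist and are bounded, and those of order $m$ satisfy a uniform Hölder condition of exponent $\alpha$ in $y'$.

A function $u$ has *finite $p$-variation* if the sums $\sum|u(x_{j+1})-u(x_j)|^p$ are bounded over all subdivisions. A Hölder condition of exponent $1/p$ implies this.

**THEOREM 1.** *Let the $h_\sigma$ satisfy* (I)–(III) *and be of class $\Lambda^r$ in $y'$. Let $C$ be an absolutely continuous curve whose derivative agrees almost everywhere with a function of finite $p$-variation, where $1\le p<r$. Then for each $\zeta$ the equations* (1) *have at most one solution.*

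The condition does not involve $k$ or $s$. If $h$ is of class $\Lambda^r$ for every $r$, the theorem applies to all curves with Hölder continuous derivative. Two lemmas are needed.

**LEMMA 3.** *Let $f\ge0$ on a ball $B$ of radius $\rho$ in $k$-space, and let its derivatives of order $m$ satisfy a Hölder condition of exponent $\alpha$ with constant $M$. Then*

$$\sup_Bf+\rho\sup_B|\nabla f|\le K\big(\operatorname{mean}_Bf+M\rho^r\big),$$

*where $K$ depends only on $k$ and $r$.*

If $P$ is the Taylor polynomial of degree $m$ at the center, then $|f-P|+\rho|\nabla(f-P)|\le KM\rho^r$ on $B$. By scaling and the equivalence of norms on polynomials of degree at most $m$, we have $\sup|P|+\rho\sup|\nabla P|\le K\operatorname{mean}|P|$. Since $|P|\le f+KM\rho^r$, the lemma follows.

**LEMMA 4.** *Let $u$ have finite $p$-variation on $[0,T]$ and be continuous at $0$, and let $1\le p<r$. For $|v-u(0)|\le2$, let $H(v,t)$ be continuous, increasing in $t$, and of class $\Lambda^r$ in $v$. Then for each $\epsilon>0$ there is an $\eta>0$ such that*

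$$\sum_i\Delta_{J_i}(u(\tau_i))\le\epsilon$$

*for every finite set of non-overlapping intervals $J_i\subset[0,\eta]$ and points $\tau_i\in J_i$.*

We first change the parameter. Let $V(t)$ be the supremum of the sums $\sum|u(x_{j+1})-u(x_j)|^p$ on $[0,t]$. Put $\theta(0)=0$, and $\theta(t)=t+V(t)-V(0+)$ for $t>0$. Then $\theta(0+)=0$, and for $t<t'$ both $t'-t$ and $|u(t')-u(t)|^p$ are at most $\theta(t')-\theta(t)$.

Thus $\theta^{-1}$ extends from the range of $\theta$ to a continuous increasing function on the half-line, and $u\circ\theta^{-1}$ extends to a Hölder function of exponent $\beta=1/p$.⁶ The sums in the lemma become sums of the same kind for these functions. After a further change of scale we may therefore suppose that

$$|u(t)-u(t')|\le\tfrac13|t-t'|^\beta\qquad(0\le t,t'\le1).$$

Fix $\gamma$ with $1/r<\gamma<\beta$, and put $\rho_n=2^{-n\gamma}$, so that $2^n\rho_n^r\le1$. For a dyadic interval $I\subset[0,1]$ of order $n$, that is, of length $2^{-n}$, let $u_I$ be the value of $u$ at its left end. Let $B_I$ be the ball with center $u_I$ and radius $\rho_n$. Summing over the intervals of order $n$, put

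$$S_n=\sum_I\sup_{B_I}\Delta_I .$$

The main point is that $S_n$ grows no faster than a power of $n$. By Lemma 3,

$$S_n\le K\Big(1+\sum_I\operatorname{mean}_{B_I}\Delta_I\Big).$$

Let $l$ be the least integer not less than $n\gamma/\beta$. For large $n$ we have $l\le\kappa n$, with a fixed $\kappa<1$, and $2\rho_n\le\rho_l$. Let $I^*$ have order $l$, and let $B'$ be the ball with center $u_{I^*}$ and radius $2\rho_n$. If $I\subset I^*$, then $|u_I-u_{I^*}|\le2^{-l\beta}\le\rho_n$, and so $B_I\subset B'\subset B_{I^*}$. The increments are non-negative and additive, whence

$$\sum_{I\subset I^*}\operatorname{mean}_{B_I}\Delta_I\le2^k\operatorname{mean}_{B'}\Delta_{I^*}\le2^k\sup_{B_{I^*}}\Delta_{I^*}.$$

Thus $1+S_n\le K(1+S_l)$. After $O(\log n)$ applications of this inequality the index is bounded. Hence, for some $q$,

$$1+S_n\le K(n+1)^q.\tag{6}$$

Now let $I$ have order $n$, and let $E$ be a subinterval of $I$. Since $0\le\Delta_E\le\Delta_I$, the gradient estimate of Lemma 3 gives, for $|v-u_I|\le2^{-n\beta}$,

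$$|\Delta_E(v)-\Delta_E(u_I)|\le\epsilon_I,\qquad\epsilon_I=K2^{-n(\beta-\gamma)}\Big(\sup_{B_I}\Delta_I+\rho_n^r\Big).\tag{7}$$

Let $\epsilon_n$ be the sum of the $\epsilon_I$ of order $n$. By (6), the series $\sum\epsilon_n$ converges.

For an arbitrary interval $J$, put $\Gamma_n(J)=\sum\Delta_{I\cap J}(u_I)$ and $\epsilon_n(J)=\sum\epsilon_I$, both sums being taken over the $I$ of order $n$ which overlap $J$. Applying (7) on the right half of each $I$, we find

$$|\Gamma_{n+1}(J)-\Gamma_n(J)|\le\epsilon_n(J).$$

Hence $\Gamma_n$ tends to a non-negative additive function of intervals $\Gamma$.

Define $n(J)$ by $2^{-n(J)}\le|J|<2^{1-n(J)}$. If $\tau\in J$, and $I$ has order $n=n(J)$ and overlaps $J$, then $\tau$ is within $3\cdot2^{-n}$ of the left end of $I$. So (7) applies with $v=u(\tau)$, and

$$\Delta_J(u(\tau))\le\Gamma(J)+2\sum_{n\ge n(J)}\epsilon_n(J).$$

Suppose that all the $J_i$ lie in $I_0=[0,2^{-N}]$. Then $n(J_i)\ge N$, and an interval of order $n$ overlaps at most two of those $J_i$ for which $n(J_i)\le n$. Therefore

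$$\sum_i\Delta_{J_i}(u(\tau_i))\le\Gamma(I_0)+4\sum_{n\ge N}\epsilon_n\le\Delta_{I_0}(u(0))+5\sum_{n\ge N}\epsilon_n .$$

The last member tends to zero as $N\to\infty$, which proves the lemma.

To prove the theorem, suppose there are two solutions. Apply Lemma 1, taking for $U$ the ball $|v|\le2+\sup|u|$. A function of finite $p$-variation has one-sided limits, so we may replace $u(0)$ by $u(0+)$. For small $\eta$ put $\delta=D(\eta)$; then $0<\delta\le\eta$. By (2),

$$\delta\le\int_0^\eta\Delta_{[t-\delta,t+\delta]}(u(t))\,dt=\int_0^{2\delta}\sum_j\Delta_{[\tau_j-\delta,\tau_j+\delta]}(u(\tau_j))\,dt,$$

where $\tau_j=t+2j\delta$ and the sum is over the $j\ge0$ with $\tau_j\le\eta$. The intervals in the sum do not overlap. Their parts to the left of $0$ contribute nothing, and the remaining parts lie in $[0,2\eta]$. By Lemma 4 the sum is at most $1/4$ when $\eta$ is small. Then $\delta\le\delta/2$, a contradiction.

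> ⁶ Apply to each component the theorem that a real function satisfying a Hölder condition on a subset of the line extends to the line with the same exponent and constant: E. J. McShane, *Extension of range of functions*, Bulletin of the American Mathematical Society, vol. 40 (1934), pp. 837–842.

**3. Failure of uniqueness in the limiting case.** The inequality $p<r$ cannot be relaxed for any $p>1$, even under the convexity and growth conditions of Graves's existence theorem.

**THEOREM 2.** *Let $p>1$ and $k=1$. There are a curve whose derivative $u$ satisfies a Hölder condition of exponent $1/p$, and a function $h(y',z)$ increasing in $z$, for which* (4) *has two solutions with the same initial value. The functions $h$ and $h_{y'}$ are continuous, $h$ is of class $\Lambda^p$ in $y'$, and $h-y'^2$ is positive and convex in $y'$. When $p$ is an integer, $h$ has a continuous $p$th derivative in $y'$.*

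*There is also a function with these properties, but decreasing in $z$, for which* (5) *has two solutions with the same initial values.*

Put $\beta=1/p$, and fix $\gamma$ with $1<\gamma<p$. The derivative of the curve will be the Weierstrass function

$$u(t)=\sum_{n\ge0}\lambda^{-n\beta}\cos\lambda^nt,$$

which satisfies a Hölder condition of exponent $\beta$. The large number $\lambda$ is chosen below. Let $u_n$ be the sum of the terms of index less than $n$, and put

$$a_n=\frac{24\gamma}n,\qquad\rho_n=\frac{\lambda^{-n\beta}}{a_n},\qquad\xi_n=\frac{v-u_n(t)}{\rho_n}.$$

We use these only for $n\ge n_0$, where $a_{n_0}\le1/4$.

Let $\chi$ be even and infinitely differentiable, with $0\le\chi\le1$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Define

$$\phi_n(\xi,\theta)=\chi(\xi)\big(\xi\sin\theta-\tfrac14a_n\sin2\theta\big)+\psi(\xi),\qquad H_n(v,t)=n^\gamma\lambda^{-n}\phi_n(\xi_n,\lambda^nt).$$

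The function $\psi$ serves only to secure convexity. If $p\ge2$, take $\psi=0$ and $R=2$. In general let $K_1$, depending only on $\chi$, bound the first two $\xi$-derivatives of $\phi_n-\psi$. If $p<2$, take

$$R=8(K_1+1)\lambda^{2\beta-1},\qquad\psi''=2(K_1+1)\Big[\chi(\xi/2)-\frac4R\chi(2\xi/R)\Big].$$

This last function is even and has integral zero, so $\psi$ may be taken to vanish for $|\xi|\ge R$. In both cases $\phi_n$ vanishes for $|\xi|\ge R$, and $|\partial_\xi\phi_n|\le17(K_1+1)$.

Since $2\beta-1<\beta<1$, we can choose $\lambda$ so that

$$\frac1{\lambda^\beta-1}\le\frac18,\qquad\frac{17(K_1+1)}{\lambda^{1-\beta}-1}\le\frac18,\qquad2\lambda^{-\beta}\le\frac1{2R+2}.$$

We then have

$$|u-u_{n+1}|\le\frac{a_n\rho_n}8,\qquad|u-u_n|\le\frac{\rho_n}2,\qquad\rho_{n+1}\le\frac{\rho_n}{2R+2}.\tag{8}$$

*Dependence on $t$.* Since $|u_n'|\le\lambda^{n(1-\beta)}/(\lambda^{1-\beta}-1)$, differentiation gives, with $\theta=\lambda^nt$,

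$$\Big|n^{-\gamma}\partial_tH_n-\chi(\xi_n)\big(\xi_n\cos\theta-\tfrac12a_n\cos2\theta\big)\Big|\le\frac{a_n}8 .$$

In particular $|\partial_tH_n|\le3n^\gamma$ everywhere.

Suppose $|v-u(t)|\le\rho_n/2$. Then $|\xi_n|\le1$ by (8), and $\xi_n$ differs from $a_n\cos\theta$ by at most $a_n/8+|v-u(t)|/\rho_n$. As $\cos^2\theta-\frac12\cos2\theta=\frac12$, we obtain

$$\partial_tH_n\ge n^\gamma\Big(\frac{a_n}4-\frac{|v-u(t)|}{\rho_n}\Big)=6\gamma n^{\gamma-1}-n^\gamma\frac{|v-u(t)|}{\rho_n}.\tag{9}$$

Consider a partial sum $G_M=\sum_{n_0}^MH_n$ at a point $(v,t)$. Let $N$ be the greatest $n$ in $[n_0,M]$ for which $|v-u(t)|\le\rho_n/2$, and let $N=n_0-1$ if there is none. The inequality (9) holds for $n\le N$, and the sum of $|v-u(t)|/\rho_n$ over these indices is at most $1$. For $N+2\le n\le M$, (8) gives $|\xi_n|>R$, so that $H_n$ vanishes near the point. Hence

$$\partial_tG_M\ge6(N^\gamma-n_0^\gamma)-N^\gamma-3(N+1)^\gamma\ge N^\gamma-K_0,$$

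where $K_0$ is independent of $M$, $v$, $t$. Consequently

$$H(v,t)=K_0t+\sum_{n\ge n_0}H_n(v,t)$$

is increasing in $t$. Moreover, if $n$ is large and $|t'-t|\le\lambda^{-n}$, the Hölder condition gives $|u(t)-u(t')|\le\rho_n/2$. Thus $N\ge n$ at the point $(u(t),t')$ whenever $M\ge n$. Integrating in $t'$ and letting $M\to\infty$, we find a $c>0$ such that, for all $t$ and all sufficiently small $\delta>0$,

$$|H(u(t),t\pm\delta)-H(u(t),t)|\ge c\,\delta\,(\log1/\delta)^\gamma.\tag{10}$$

*Smoothness in $v$.* For each $j$ we have $|\partial_v^jH_n|\le Kn^{\gamma-p}\rho_n^{p-j}$. The series may therefore be differentiated $j$ times when $j<p$, with uniform convergence. If $p=m+\alpha$ is not an integer, the difference of $\partial_v^mH$ at $v$ and $v'$ is at most

$$K\sum_n\min\big(\rho_n^\alpha,\ |v-v'|\rho_n^{\alpha-1}\big)\le K|v-v'|^\alpha .$$

If $p$ is an integer, then $\psi=0$, and $\partial_v^pH_n$ vanishes unless $1\le|\xi_n|\le2$. This requires $\rho_n/2\le|v-u(t)|\le5\rho_n/2$, and by (8) these sets are disjoint. Since $n^{\gamma-p}\to0$, the series of $p$th derivatives also converges uniformly.

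*Convexity.* For $p\ge2$ we have just shown that $\partial_v^2H$ is bounded. For $p<2$, the choice of $\psi$ gives $\partial_\xi^2\phi_n\ge1$ when $|\xi|\le2$, and $\partial_\xi^2\phi_n\ge-\lambda^{1-2\beta}$ everywhere. Also

$$\partial_v^2H_n=c_n\,\partial_\xi^2\phi_n,\qquad c_n=n^\gamma\lambda^{-n}\rho_n^{-2},\qquad c_{n+1}\le\lambda^{2\beta-1}c_n,$$

the last because $\gamma<2$. In $\partial_v^2G_M$, only the term of index $N+1$ can be negative. If $N\ge n_0$, it is compensated by the term of index $N$. Thus $\partial_v^2G_M\ge-c_{n_0}$ in every case. For all $p$, then, $H+Kv^2$ is convex in $v$ when $K$ is large.

Now put $F=H+K_2(1+v^2)$ for $|t|\le1$, and continue it as a constant in $t$ on either side. Take $K_2$ so large that $F-v^2$ is convex and at least $1$. For any $Q>0$, the function

$$D(t)=\exp\Big\{-\big[(\gamma-1)ct/Q\big]^{-1/(\gamma-1)}\Big\}$$

satisfies $QD'=cD(\log1/D)^\gamma$ and $D(0+)=0$. By (10) it satisfies (3) on a short interval, and Lemma 2 gives the first assertion. Since $u$ is even, (10) holds also for $H(v,-t)$. Applying Lemma 2 to $F(v,-t)$ gives the second.

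## PART II. PROBLEMS IN PARAMETRIC FORM

**4. Uniqueness along every rectifiable curve.** Let $A$ now be a bounded closed set in $y$-space of dimension $k\ge2$, and let the $h_\sigma(y,y',z)$ be positively homogeneous of degree one in $y'$. We retain (I)–(III), with positivity required for $y'\ne0$. A rectifiable curve is referred to its arc length $t$, and the equations are

$$z_\sigma'=h_\sigma(y,y',z),\qquad z_\sigma(a)=\zeta_\sigma.\tag{11}$$

The derivative $u=y'$ is an arbitrary measurable function with values on the unit sphere $\Omega$. We put $d=k-1$, and integrate over $\Omega$ with respect to the invariant measure of total mass one.

Let $1\le\mu_1\le\mu_2\le\cdots$, and put $M_0=1$, $M_n=\mu_1\cdots\mu_n$. We say that $h$ is *of class $\{M_n\}$* if to each bounded set of $(y,z)$ there corresponds a constant $B\ge1$ such that

$$\Big|\frac{\partial^n}{\partial\theta^n}h_\sigma(y,\ v_1\cos\theta+v_2\sin\theta,\ z)\Big|\le B^{n+1}M_n\qquad(n=0,1,\dots)\tag{12}$$

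for all pairs of orthogonal unit vectors $v_1,v_2$.

**THEOREM 3.** *Suppose that*

$$\sum_n\mu_n^{-(k-1)}=\infty.\tag{13}$$

*If the $h_\sigma$ satisfy* (I)–(III) *and are of class $\{M_n\}$, then for every rectifiable curve in $A$ and every $\zeta$ the equations* (11) *have at most one solution.*

For $k=2$, (13) is the condition of Denjoy and Carleman, which is necessary and sufficient for the class to be quasi-analytic.⁷ The analytic class, $\mu_n=n$, satisfies (13) for $k=2$ and for no greater $k$. The sequence $\mu_n=n^{1/(k-1)}$ satisfies it in dimension $k$.

The following lemma takes the place of Lemma 3.

**LEMMA 5.** *Let $f\ge0$ be continuous on $\Omega$, and let its derivatives along great circles satisfy the bounds* (12). *Then for every $n\ge2$,*

$$\max f\le e^{-n}+K\mu_n^d\int_\Omega f,$$

*where $K$ depends only on $B$ and $k$.*

We use Kolmogorov's inequality:⁸ a function $\phi$ on the real line, bounded together with its $n$th derivative, satisfies

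$$\sup|\phi'|\le\tfrac\pi2(\sup|\phi|)^{1-1/n}(\sup|\phi^{(n)}|)^{1/n}.$$

Suppose $m=\max f>e^{-n}$. Since $M_n\le\mu_n^n$, the derivative of $f$ along any great circle is in absolute value at most

$$2m(e^nB^{n+1}M_n)^{1/n}\le2eB^2\mu_nm.$$

Hence $f\ge m/2$ on a cap of angular radius $1/(4eB^2\mu_n)$. The measure of this cap is at least a constant multiple of $\mu_n^{-d}$, and the lemma follows.

The proof of the theorem now follows the pattern of Osgood's uniqueness test. Suppose that (11) has two solutions, and apply Lemma 1 with $U=\Omega$. All the increments $\Delta_J$ satisfy the hypotheses of Lemma 5 with a single constant $B$. The function $V(t)=\int_\Omega H(v,t)\,dv$ is bounded and increasing.

For large $n$ let $t_n$ be the first point at which $D=e^{-n}$. Then $t_n$ decreases to zero. By the property of $D'$ in Lemma 1,

$$e^n(t_n-t_{n+1})\to\infty .\tag{14}$$

Write $\delta=e^{-n}$. On $[t_{n+1},t_n]$, (2) and Lemma 5 give

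$$D'(t)\le\delta+K\mu_n^d\,[V(t+\delta)-V(t-\delta)].$$

Integrating over this interval and dividing by $\delta$, we obtain

$$1-e^{-1}\le(t_n-t_{n+1})+2K\mu_n^d\,[V(t_n+\delta)-V(t_{n+1}-\delta)].$$

In view of (14), it follows for large $n$ that

$$\mu_n^{-d}\le4K\,[V(t_{n-1})-V(t_{n+2})].$$

The right members have a finite sum, contrary to (13).

> ⁷ See L. Hörmander, *The Analysis of Linear Partial Differential Operators*, vol. I, §1.3.
>
> ⁸ A. Kolmogorov, *On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval*, American Mathematical Society Translations, No. 4 (1949).

**5. Necessity of the condition.** When (13) fails, uniqueness is lost already for one equation and for a curve with a continuous tangent.

**THEOREM 4.** *Suppose that $\sum\mu_n^{-(k-1)}<\infty$. There are a curve in $k$-space with continuous unit tangent $u$, and a function $h(y',z)$ increasing in $z$, for which* (4) *has two solutions with the same initial value. The function $h$ is of class $\{M_n\}$, and is convex and positively homogeneous of degree one in $y'$. For $y'\ne0$ it is positive, and continuous together with its first derivatives in $y'$.*

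*There is also a function with these properties, but decreasing in $z$, for which* (5) *has two solutions with the same initial values.*

We shall build $H$ by adding narrow peaks in rapid succession, so arranged that each complete round adds a constant. The tangent of the curve will point, for a sufficient part of the time, at the peak which is being added.

*The degrees.* For $N>0$ let

$$\omega(N)=\sum_{j\ge1}\log^+(N/\mu_j)=\log\max_{j\ge0}N^j/M_j,$$

and define $\nu_n>1$ by $\omega(\nu_n)=n$. Then

$$\sum_{n\ge1}\nu_n^{-d}\le\int N^{-d}\,d\omega(N)=\sum_j\int_{\mu_j}^\infty N^{-d-1}dN=\frac1d\sum_j\mu_j^{-d}<\infty .$$

If $N_n$ is the integral part of $\min(\nu_n,n^2)$, we have

$$\sum N_n^{-d}<\infty,\qquad N_n\le n^2,\qquad N_n^{\,j}\le e^nM_j\quad(j\ge0).\tag{15}$$

*The peaks.* The restrictions to $\Omega$ of the polynomials of degree at most $N_n/2$ form a space whose dimension $q_n$ lies between two positive constant multiples of $N_n^d$. Let $\Pi_n(v,w)$ be its reproducing kernel. Invariance under rotations gives $\Pi_n(w,w)=q_n$. Thus $P_n=\Pi_n^2/q_n$ has degree at most $N_n$ in each argument, and

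$$0\le P_n(v,w)\le q_n=P_n(w,w),\qquad\int_\Omega P_n(v,w)\,dw=1 .$$

By Carathéodory's theorem on convex hulls, there are at most $Kn^{2d}$ nodes $w_{ni}\in\Omega$, with weights $m_{ni}>0$, such that

$$\sum_im_{ni}f(w_{ni})=\int_\Omega f\tag{16}$$

for all polynomials $f$ of degree at most $N_n$.

Since $\sum1/q_n<\infty$, we may choose $\eta_n\to0$, with $0<\eta_n\le1$, so that the numbers $l_n=1/(\eta_n^2q_n)$ have a finite sum. For large $n$,

$$1/q_n\le l_n\le1,\qquad\eta_n\ge q_n^{-1/2},\qquad q_n\le Kn^{2d}.\tag{17}$$

Fix $w_0\in\Omega$, and consider the smallest closed cap about $w_0$ in which the nodes $w_{ni}$ have total weight at least $\eta_n$. Its radius tends to zero, because by (16) the weights converge weakly to the invariant measure. Call a node *good* if it lies in this cap and has weight at least $e^{-n}$. The nodes of smaller weight have total weight at most $Kn^{2d}e^{-n}$. By (17), the good nodes therefore have total weight at least $\eta_n/2$ for large $n$.

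From now on $n\ge n_0$, where $n_0$ is large enough for the preceding statements and for the finitely many requirements below.

*The function.* Put $t_n=\sum_{j\ge n}l_j$, and call $(t_{n+1},t_n]$ the $n$th stage. Divide it into $8^n$ equal periods. Divide each period into subintervals of lengths $m_{ni}8^{-n}l_n$, one for each node. On the subintervals belonging to $w_{ni}$ set $P(v,t)=P_n(v,w_{ni})$. Define

$$H(v,t)=\int_0^tP(v,\tau)\,d\tau\qquad(0\le t\le t_{n_0}),$$

and continue $H$ as a constant in $t$ on either side. It is increasing in $t$.

By (16), the integral of $P$ over a whole period is the length of the period. For $t$ in the $n$th stage, $H(v,t)-t$ is therefore a polynomial in $v$ of degree at most $N_n$, bounded on $\Omega$ by $8^{-n}q_n$. On a great circle it is a trigonometric polynomial of degree at most $N_n$. By Bernstein's inequality, each differentiation multiplies its bound by at most $N_n$. Using (15), we get

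$$|\partial_\theta^j(H-t)|\le8^{-n}q_nN_n^{\,j}\le(e/8)^nq_nM_j\qquad(j\ge0).\tag{18}$$

The factor $(e/8)^nq_n$ tends to zero. Hence $H$ and its derivatives on $\Omega$ are continuous, also at $t=0$.

Put $F^\pm=1\pm H$ on $\Omega$, and extend these functions by homogeneity. By (18) they are of class $\{M_n\}$. For $n_0$ large they satisfy $\frac12\le F^\pm\le2$ and $F^\pm+\partial_\theta^2F^\pm\ge\frac12$ on every great circle. They are therefore convex on every plane through the origin, and so convex.

*The curve.* On the middle half of each subinterval belonging to a good node, let $u(t)$ equal that node. Between two consecutive middle halves let $u$ run along the shorter arc of a great circle, and after the last one let it be constant. Put $u=w_0$ for $t\le0$. Since the caps shrink to $w_0$, $u$ is continuous. Our curve is $y(t)=\int_0^tu\,d\tau$.

Let $D(t)=30^{-n}$ on the $n$th stage. A subinterval belonging to a good node has length at least $(8e)^{-n}/q_n$, and this exceeds $4\cdot30^{-n}$ for large $n$. On its middle half, therefore,

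$$|H(u(t),t\pm D(t))-H(u(t),t)|=30^{-n}q_n .$$

These middle halves have total length at least $\eta_nl_n/4$ in the $n$th stage. For $t$ in that stage, integration over the $(n+1)$st stage alone gives

$$\int_0^t|H(u,\tau\pm D)-H(u,\tau)|\,d\tau\ge\tfrac14\eta_{n+1}l_{n+1}\,30^{-n-1}q_{n+1}=\frac{D(t)}{120\,\eta_{n+1}}.$$

Since $\eta_n\to0$, the inequality (3) holds with $Q=2$ on a short interval, for both $F^+$ and $F^-$. Lemma 2 completes the proof.

In these examples $h$ is, for each fixed $z$, a polynomial on the unit sphere. When $k\ge3$ we may take $M_n=n!$, so that $h$ is analytic in the direction, with bounds independent of $z$.

**6. Continuity of the functional.** Graves proved that $z[x;C,\zeta]$ is lower semi-continuous. The usual compactness argument shows what uniqueness adds to this.

**COROLLARY.** *Let the hypotheses of Theorem 1 or of Theorem 3 hold for a curve $C_0$, and let the solution $z_0$ with initial values $\zeta_0$ exist along the whole of $C_0$. Let $C_n$ be absolutely continuous curves in $A$, on the same parameter interval, such that $y_n\to y_0$ uniformly and $y_n'\to y_0'$ boundedly almost everywhere. Let $\zeta_n\to\zeta_0$. Then for large $n$ all solutions belonging to $(C_n,\zeta_n)$ extend to the whole interval, and they converge uniformly to $z_0$.*

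Choose any such solutions $z_n$, and continue each up to the first point $b_n$ at which $|z_n-z_0|=1$, or up to $b_n=b$ if there is none. They satisfy a common Lipschitz condition. Along a subsequence for which $b_n$ and $z_n$ converge, the limit is, by bounded convergence, a solution belonging to $(C_0,\zeta_0)$ on $[a,\lim b_n]$. It therefore coincides with $z_0$. Hence the maximum of $|z_n-z_0|$ on $[a,b_n]$ tends to zero, and $b_n=b$ for large $n$.

In particular, under these hypotheses the functional is continuous in $\zeta$. Its value on $C_0$ is also the limit of its values on inscribed polygons, as the subdivision of the parameter interval becomes fine, provided the polygons lie in $A$.

For the single equations of Theorems 2 and 4, even continuity in $\zeta$ fails. Let $\bar z>Z$ be the second solution given by Lemma 2. Since $h$ is increasing, every solution with initial value $\zeta>0$ remains at least $\bar z+\zeta$, while the least solution with $\zeta=0$ is at most $Z$. Graves's functional thus has a jump at $\zeta=0$.
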